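# The Optimal Complexity of Generalized-Hukuhara-Gradient Methods for Strongly Convex Interval Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The efficient solutions of a smooth, strongly convex interval optimization problem in $n$ variables form a curve $x(t)$, $-1\le t\le 1$, where $t$ is the weight of the radius of the objective relative to its midpoint. This article studies the cost of computing them from exact $gH$-gradients and yes/no tests, such as comparisons of intervals. A method is given that converges linearly to $x(t)$ for every $0<|t|<1$ and every condition number $\kappa$. A lower bound for all randomized methods shows that it is optimal: for $0<|t|\le 0.9$, $\kappa\ge(2/|t|)^{C}$ and $n\ge C\sqrt\kappa\log\kappa$, relative accuracy $\varepsilon\le1/\kappa$ costs
$$\Theta\!\left(\frac{n\log(1/\varepsilon)}{\log(2/|t|)}\right)$$
operations. The order $n\log(1/\varepsilon)$ remains necessary when any efficient solution with $t$ bounded away from $0$ is accepted. Hence, among all trade-offs, only the minimization of the midpoint admits a dimension-free linear rate for every $\kappa$. Well-conditioned problems behave differently: if $|t|(\kappa-1)\le 1/16$, then $O(n\log n)$ tests in total suffice for every accuracy.

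**Keywords:** Interval-valued functions, Strong convexity, $gH$-gradient, Efficient solution, Linear convergence, Oracle complexity.

**AMS Mathematics Subject Classification:** 90C30 · 90C60 · 65K05

## 1. Introduction

When the data of an optimization model are known only within bounds, the objective becomes an interval-valued function (IVF) and the model an interval optimization problem (IOP). Many algorithms for IOPs are built on the generalized-Hukuhara gradient ($gH$-gradient), in the expectation that it can play the role of the ordinary gradient. We determine how far this expectation is justified for smooth, strongly convex problems.

### 1.1. Literature Survey

The order relations and solution concepts for IOPs go back to Ishibuchi and Tanaka [8] and Wu [18]. The $gH$-derivative is due to Markov [13] and to Stefanini and Bede [16]. The $gH$-gradient, which lists the partial $gH$-derivatives, was used for optimality conditions by Chalco-Cano et al. [4].

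Ghosh, Debnath, Chauhan and Castillo [7] sought a descent method that reaches the efficient solutions of an IOP without explicit formulas for the lower and upper functions. Their $\mathcal W$-$gH$-gradient method averages the endpoints of each partial $gH$-derivative with weights $w$ and $1-w$, and different weights are meant to produce different efficient solutions. They assert linear convergence under strong convexity. The supporting inequality, however, says only that the iteration does not increase distances, and the stopping rule does not certify efficiency (Example 3.1). Later $gH$-gradient methods include the steepest descent method of Mondal and Ghosh [14] and the proximal method of Jayswal and Sunidhi [9]. Both aim at Pareto critical points, with no prescribed trade-off. We know of no complexity lower bound for this family of methods.

Much more is known for real-valued objectives. With gradients, $O(\sqrt\kappa\log(\kappa/\varepsilon))$ evaluations suffice in any dimension [15]. With exact values alone, Dorn et al. [5] prove the lower bound $\Omega(n\min\{n,\sqrt\kappa\})$ and, by nesting smooth perturbations, $\Omega_\kappa(n\log(1/\varepsilon))$. Tsitsiklis and Luo [17] showed that $\Omega(n\log(1/\varepsilon))$ bits must be exchanged to minimize a sum of convex functions held by two parties. Anikin et al. [1] treat an oracle that returns only the signs of the partial derivatives. None of these bounds applies to the $gH$-gradient, which returns $2n$ exact real numbers per call.

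### 1.2. Motivation and Contribution of the Paper

The question left by [7] is whether the efficient solutions can be reached from $gH$-gradients at the dimension-free linear rate of gradient descent, and, if not, at what rate.

Write $\mathbf F=[c-r,\,c+r]$. The efficient solutions are the minimizers $x(t)$ of $c+tr$. The $gH$-gradient gives $\nabla c$ and the absolute values $|\partial_ir|$. The signs must come from elsewhere, for instance from the comparisons in a line search. We therefore count both $gH$-gradient calls and yes/no tests, and prove the following.

1. Every efficient solution can be computed at a linear rate, using only comparisons of widths as tests. For $|t|\le0.9$ and $\varepsilon\le1/\kappa$, the number of tests is bounded independently of $\kappa$ (Theorem 4.1).
2. If $|t|(\kappa-1)\le1/16$, then $n(\log_2n+10)$ tests suffice for an entire infinite run with a dimension-free linear rate (Theorem 4.2).
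3. If $\kappa\ge(2/|t|)^C$, the missing signs cannot be paid for once and for all. Every further $O(\log(2/|t|))$ digits of accuracy require $\Omega(n)$ tests, even with exponentially many calls and arbitrary tests (Theorem 5.1). This gives the main result, the optimal complexity stated in the abstract (Theorem 5.2).
4. A lower bound of order $n\log(1/\varepsilon)$ persists when the method may choose the efficient solution, provided that $t$ stays away from $0$ (Theorem 5.3).

Several tools are borrowed. Algorithm 1 is an inexact form of the Bregman gradient method for relatively smooth functions [3, 12], and it separates a cheap oracle from an expensive one as gradient sliding does [11]. The lower bound uses nested perturbations as in [5], hides random directions by concentration as in [19], and relies on the smoothness of convex envelopes [2, 10]. The new ingredient is a family of strongly convex IVFs in which the numbers $|\partial_ir(x)|$ are the same for all members at every point, while $\nabla c$ discloses a block of digits of the solution only to a query that is already correlated with that block.

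### 1.3. Delineation

Sections 2 and 3 fix the function class and the model of computation. Section 4 presents the two methods, and Section 5 the lower bounds. Section 6 discusses which algorithms the bounds cover, and Section 7 lists open questions. The proof of one technical lemma is placed in the Appendix.

## 2. Preliminaries and Terminologies

Throughout, $\|\cdot\|$ is the Euclidean norm, $B(x,s)$ is a closed ball, and $|\nabla r|$ is the vector with entries $|\partial_ir|$. The letter $C$ denotes sufficiently large absolute constants.

### 2.1. Intervals and their Dominance Relation

For intervals $\mathbf A=[\underline a,\overline a]$ and $\mathbf B=[\underline b,\overline b]$, we write $\mathbf A\prec\mathbf B$ if $\underline a\le\underline b$, $\overline a\le\overline b$ and $\mathbf A\neq\mathbf B$. The $gH$-difference $\mathbf A\ominus_{gH}\mathbf B$ is the interval whose endpoints are $\underline a-\underline b$ and $\overline a-\overline b$, in increasing order. The ordinary Hukuhara difference exists exactly when $\mathbf A$ is at least as wide as $\mathbf B$. We call this comparison of widths a *Hukuhara test*.

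### 2.2. Strong Convexity and the $gH$-gradient

A real function is *$K$-smooth* if its gradient is $K$-Lipschitz. Its Hessian then exists almost everywhere, and convexity and smoothness can be verified from almost-everywhere bounds on the Hessian. All Hessian inequalities below are meant in this sense.

**Definition 2.1.** The class $\mathcal F_n(\mu,L)$ consists of the IVFs $\mathbf F=[\underline f,\overline f]$ on $\mathbb R^n$ whose endpoint functions are $\mu$-strongly convex and $L$-smooth. We put
$$\kappa=L/\mu,\qquad c=\tfrac12(\overline f+\underline f),\qquad r=\tfrac12(\overline f-\underline f)\ge0 .$$

The radius $r$ is $\ell$-smooth with $\ell=(L-\mu)/2$. The partial $gH$-derivatives exist and equal
$$D_i\mathbf F(x)=\lim_{s\to0}\frac{\mathbf F(x+se_i)\ominus_{gH}\mathbf F(x)}{s}=\big[\partial_ic(x)-|\partial_ir(x)|,\ \partial_ic(x)+|\partial_ir(x)|\big].$$
Thus the $gH$-gradient $\nabla\mathbf F=(D_1\mathbf F,\dots,D_n\mathbf F)^T$ carries exactly the information $(\nabla c,|\nabla r|)$.

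**Remark 2.1.** We do not impose the $gH$-differentiability defined in [7] through linear IVFs. On $\mathcal F_n(\mu,L)$ it requires $|\langle\nabla r,d\rangle|=\sum_i|d_i||\partial_ir|$ for all $d$, so that at most one $\partial_ir$ is nonzero at each point. The two-variable numerical example of [7] violates this condition but belongs to our class. Our lower bounds concern $\mathcal F_n(\mu,L)$, not that narrower class.

We use one standard result [15, Section 2.2]. For a $\mu$-strongly convex, $L$-smooth function and $0<\xi<1$, Nesterov's accelerated method reduces the distance to the minimizer by the factor $\xi$ within $O(\sqrt\kappa\log(2\kappa/\xi))$ gradient evaluations. We call such a run an *accelerated run with factor $\xi$*.

## 3. Efficient Solutions and $gH$-gradient Methods

Consider the IOP $\min_{x\in\mathbb R^n}\mathbf F(x)$ with $\mathbf F\in\mathcal F_n(\mu,L)$. A point $\bar x$ is *efficient* if no $x$ satisfies $\mathbf F(x)\prec\mathbf F(\bar x)$. For $t=1-2w\in[-1,1]$, let $x(t)$ be the minimizer of
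$$f_t=c+tr=w\underline f+(1-w)\overline f .$$
The next fact is classical.

**Lemma 3.1.** *The efficient solutions are exactly the points $x(t)$, $-1\le t\le1$.*

*Proof.* If $\mathbf F(x)\prec\mathbf F(x(t))$, then $x\ne x(t)$ and $f_t(x)\le f_t(x(t))$, which contradicts strong convexity. Conversely, at an efficient point the two endpoint functions have no common descent direction. By separation, a convex combination of their gradients vanishes there. ∎

**Example 3.1.** On $\mathbb R^2$, let $\underline f(x)=\|x-(1,1)\|^2$ and $\overline f(x)=2\|x+(1,1)\|^2+16$. The stopping rule of the $\mathcal W$-method, $0\in D_i\mathbf F(x)$ for all $i$, holds on the whole square $[-1,1]^2$. Only one diagonal of the square is efficient. For instance, $\mathbf F(0,0)=[2,20]\prec[4,24]=\mathbf F(1,-1)$.

**Definition 3.1** (*$gH$-gradient method*). A $gH$-gradient method knows $n,\mu,L$ and a radius $R$. It accesses $\mathbf F$ through two operations:

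- a *call* returns $\nabla\mathbf F(x)$ exactly, at any chosen $x\in\mathbb R^n$;
- a *test* returns the answer to a chosen yes/no question about $\mathbf F$.

Its choices and its output $\hat x$ are measurable functions of a random seed and of the earlier answers. It makes at most $Q$ calls and $T$ tests. It *computes $x(t)$ to accuracy $\varepsilon$* if $\|\hat x-x(t)\|\le\varepsilon R$ with probability at least $1/2$ for every $\mathbf F\in\mathcal F_n(\mu,L)$ with $\|x(t)\|\le R$.

The lower bounds allow arbitrary tests. The algorithms are deterministic and use only Hukuhara tests between two values of $\mathbf F$.

## 4. Two $gH$-gradient Methods for Interval Optimization Problems

**Lemma 4.1.** *Given $\nabla\mathbf F(x)$, one Hukuhara test determines $\partial_ir(x)$.*

*Proof.* We know $b=|\partial_ir(x)|$ and may assume $b>0$. For $s=b/L$,
$$|r(x+se_i)-r(x)-s\,\partial_ir(x)|\le\ell s^2/2<sb .$$
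Hence $\partial_ir(x)>0$ if and only if $\mathbf F(x+se_i)$ is at least as wide as $\mathbf F(x)$. ∎

An accelerated run on $f_t$ therefore computes any $x(t)$, including $x(\pm1)$, with $O(n\sqrt\kappa\log(2\kappa/\varepsilon))$ operations. For $t=0$ it needs no tests.

### 4.1. A Method for Arbitrary Condition Numbers

The factor $\sqrt\kappa$ can be removed from the number of tests, because convexity of both endpoint functions makes the curvature of $c$ dominate that of $r$. Let
$$\mathcal B(y,x)=c(y)-c(x)-\langle\nabla c(x),y-x\rangle .$$

> **Algorithm 1.** Given $0<|t|<1$, put $x_0=0$ and $\xi=|t|(1-|t|)/(32\kappa)$. For $k=0,1,\dots$:
>
> 1. Find $\nabla f_t(x_k)$ from one call and at most $n$ Hukuhara tests.
> 2. Obtain $x_{k+1}$ by an accelerated run with factor $\xi$, started at $x_k$, on
> $$M_k(x)=f_t(x_k)+\langle\nabla f_t(x_k),x-x_k\rangle+(1+|t|)\,\mathcal B(x,x_k).$$

Step 2 needs only $\nabla c$, so it uses no tests.

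**Theorem 4.1** (*Linear convergence*). *Let $q=2|t|/(1+|t|)$. Algorithm 1 satisfies*
$$\|x_k-x(t)\|^2\le\kappa\,q^{k/2}\|x(t)\|^2 .$$
*Each iteration uses at most $n$ tests and $O\big(\sqrt\kappa\log\frac{2\kappa}{|t|(1-|t|)}\big)$ calls.*

*Proof.* Since $c\pm r$ are convex, $|r(y)-r(x)-\langle\nabla r(x),y-x\rangle|\le\mathcal B(y,x)$. Therefore
$$f_t\le M_k\le f_t+2|t|\,\mathcal B(\cdot,x_k).$$
Write $x^*=x(t)$ and $d_k=\mathcal B(x^*,x_k)$, and let $y$ minimize $M_k$. As $M_k(y)\ge f_t(x^*)$,
$$(1+|t|)\,\mathcal B(x^*,y)=M_k(x^*)-M_k(y)\le2|t|d_k .$$
So $\mathcal B(x^*,y)\le qd_k$. Both $x_k$ and $y$ lie within $s=\sqrt{2d_k/\mu}$ of $x^*$, whence $\|x_{k+1}-y\|\le2\xi s$. The three-point identity gives
$$d_{k+1}=\mathcal B(x^*,y)+\mathcal B(y,x_{k+1})+\langle\nabla c(y)-\nabla c(x_{k+1}),x^*-y\rangle\le(q+8\kappa\xi)\,d_k .$$
Now $8\kappa\xi=|t|(1-|t|)/4\le\sqrt q-q$, so $d_{k+1}\le\sqrt q\,d_k$. The claim follows from $\frac\mu2\|x_k-x^*\|^2\le d_k$ and $d_0\le\frac L2\|x^*\|^2$. ∎

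### 4.2. A Method with Finitely Many Tests

For well-conditioned problems, small entries of $\nabla r$ can be ignored, and the signs of large entries can be stored permanently.

> **Algorithm 2.** Given $t\neq0$, put $x_0=0$, $U=\{1,\dots,n\}$, $R_k=2^{-k}R$ and $\tau_k=\mu R_k/(8|t|)$. For $k=0,1,\dots$:
>
> 1. Let $b=|\nabla r(x_k)|$. Order $U$ by increasing $b_i$, and let $I_k$ be the longest initial segment with $\sum_{i\in I_k}b_i^2\le\tau_k^2$.
> 2. For $i\in S_k=U\setminus I_k$, find the sign $\sigma_i$ of $\partial_ir(x_k)$ by a Hukuhara test.
> 3. Put $g_i=0$ for $i\in I_k$ and $g_i=\sigma_ib_i$ otherwise, using the stored sign when $i\notin U$.
> 4. Remove from $U$ every $i$ with $b_i>\tau_k$, and store its sign. (Such an $i$ lies in $S_k$.)
> 5. Obtain $x_{k+1}$ by an accelerated run with factor $1/8$, started at $x_k$, on $c+t\langle g,\cdot\rangle$.

**Theorem 4.2.** *Suppose that $0<|t|\le1$, $|t|(\kappa-1)\le1/16$ and $\|x(t)\|\le R$. Then Algorithm 2 satisfies $\|x_k-x(t)\|\le2^{-k}R$ for all $k$. It uses $O(\sqrt\kappa\log2\kappa)$ calls per iteration and at most $n(\log_2n+10)$ tests altogether.*

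*Proof.* The hypothesis means that $\ell R_k\le\tau_k/4$. Write $x^*=x(t)$, and assume $\|x_j-x^*\|\le R_j$ for $j\le k$. If $i$ was removed in iteration $j<k$, then
$$|\partial_ir(x_k)-\partial_ir(x_j)|\le2\ell R_j<\tau_j<|\partial_ir(x_j)|,$$
so its stored sign is still correct. Hence $\|g-\nabla r(x^*)\|\le5\tau_k/4$. By strong convexity, the minimizer $y$ of $c+t\langle g,\cdot\rangle$ satisfies $\|y-x^*\|\le5R_k/32$. Also $\|x_{k+1}-y\|\le\|x_k-y\|/8\le R_k/4$. Thus $\|x_{k+1}-x^*\|\le R_{k+1}$.

To count the tests, put $b^*=|\nabla r(x^*)|$, so that $\|b-b^*\|\le\tau_k/4$ in iteration $k$. With $U$ as at the start of that iteration, let
$$N_k=\{i\in U:\ b_i^*\ge\tau_k/(4\sqrt n)\}.$$
We claim that $|S_k|\le2|N_k|$. Suppose $S_k\ne\emptyset$. Let $I'$ be $I_k$ together with the first index of $S_k$, and let $\beta$ be the entry of $b$ at that index. Then $\|b_{I'}\|>\tau_k$ and all entries of $b_{I'}$ are at most $\beta$, so $\beta>\tau_k/\sqrt n$. Every $i\in S_k\setminus N_k$ therefore has $b_i-b_i^*\ge\beta/2$, and there are at most $\tau_k^2/(4\beta^2)$ such indices. On the other hand,
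$$\tau_k<\|b_{I'\cap N_k}\|+\|b_{I'\setminus N_k}\|\le\beta\sqrt{|N_k|}+\tau_k/2,$$
so $|N_k|>\tau_k^2/(4\beta^2)$. This proves the claim.

If $i\in N_k$, then $b_i^*\ge2\tau_{k'}$ for $k'=k+\lceil\log_2(8\sqrt n)\rceil$, and $i$ is removed by iteration $k'$. Each index thus belongs to at most $\frac12\log_2n+5$ of the sets $N_k$. Summing over the indices completes the proof. ∎

## 5. Lower Bounds for $gH$-gradient Methods

Fix $t\in(0,1]$, and put $\eta=t/64$ and $\delta=t/30$. A positive quantity is *moderate* if it lies between $(t/2)^C$ and $(2/t)^C$. In particular, moderate bounds do not depend on the dimension or on the accuracy.

The construction works as follows. The radius pushes the solution along a hidden sign vector, while $|\nabla r|$ does not depend on that vector. The push is switched off just before the solution is reached, so that the same device can be repeated at a smaller scale. Switching it off creates curvature, which the midpoint must dominate, and this extra curvature of the midpoint would stop the solution from getting through. We therefore remove it along the true path, inside a set that cannot be found without partly knowing the sign vector.

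### 5.1. Hiding One Sign Vector

Choose a smooth convex $h:\mathbb R\to[0,\infty)$ with
$$h=0\ \text{ on }(-\infty,1-2\eta],\qquad h'=1\ \text{ on }[1-\eta,\infty),\qquad h'',\,|h'''|\le A,$$
where $A\ge1$ is moderate. Then $h(1)\le2\eta$. For $z=(a,u)\in\mathbb R^2$, define
$$\begin{aligned}
\phi(u)&=-u+h(u)-h(-u), & \psi(a)&=-h(a)-h(-a)+h(a-2)+h(-a-2),\\
\Phi(z)&=\psi(a)+\phi(u), & P(z)&=h(a)+h(u),
\end{aligned}$$
$$\Lambda(z)=P(z)+P(-z)+h(a-2)+h(-a-2).$$
Write $\iota=(1,1)$. The following properties are read off from the formulas.

- **(P1)** $\phi$ is odd, $\psi$ and $\Lambda$ are even, $\Phi$ is bounded, $\Lambda\pm\Phi$ are convex, and $\nabla^2\Lambda\preceq AI$.
- **(P2)** The one-variable functions $\phi'$, $\partial_a^2\Lambda$ and $\partial_u^2\Lambda$ vanish outside $[-3,3]$ and within distance $\eta$ of $\pm1$.
- **(P3)** If $|s-1|\le\eta$, then $\nabla\Phi(s\iota)=(-1,0)$ and $\nabla\Lambda(s\iota)=\iota$. If $|s|\ge3$, then $\nabla\Phi(s\iota)=0$ and $\nabla\Lambda(s\iota)=\operatorname{sign}(s)(2,1)$.

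Let $n=2m$ and $x=(z_1,\dots,z_m)$ with $z_i=(a_i,u_i)$. For $v\in\{\pm1\}^m$, put $\hat v=(v_1\iota,\dots,v_m\iota)$, so that $\|\hat v\|^2=n$. For a function $g$ on $\mathbb R^2$, put $g_v(x)=\sum_ig(v_iz_i)$. If $g$ is even, this does not depend on $v$ and is written $g_*$.

The *gate* of $v$ is
$$G_v=\{x:\ 4\langle x,\hat v\rangle\ge\|x\|^2+n/16\}=B\big(2\hat v,\sqrt{63n/16}\big).$$
It omits the origin, and $B(\hat v,\sqrt n/2)\subset G_v\subset B(0,4\sqrt n)$. A point of $G_v$ satisfies $\sum_iv_i(a_i+u_i)\ge\sqrt n\|x\|/8$. Since $\sum_i(a_i+u_i)^2\le2\|x\|^2$, Hoeffding's inequality gives, for fixed $x$ and uniformly random $v$,
$$\Pr(x\in G_v)\le e^{-n/256}.\tag{1}$$

**Lemma 5.1.** *There are a moderate $K\ge4$ and a function $\Delta_*$ on $\mathbb R^n$ with the following property. For every $v\in\{\pm1\}^m$ and every $b\in\mathbb R^2$ with $\|b-(t,0)\|\le t/4$, there is a $K$-smooth function $\Delta_{v,b}$ such that:*

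*(a) $\Delta_{v,b}$ vanishes outside $B(0,K\sqrt n)$, and it is affine on $B(\hat v,\sqrt n/K)$ with gradient $(v_i(b-\iota))_{i\le m}$;*

*(b) both functions $\Delta_{v,b}+\Lambda_*\pm\Phi_v+\delta\|x\|^2$ are convex;*

*(c) $\Delta_{v,b}=\Delta_*$ outside $G_v$.*

*Proof.* See the Appendix. ∎

### 5.2. Hiding a Sequence of Sign Vectors

Let $\rho=\eta/(8K^2)$, which is moderate. Fix $J\ge1$ and sign vectors $v^0,\dots,v^{J-1}$. Put
$$p_j=\sum_{k<j}\rho^k\hat v^k,\qquad \mathcal G_j=p_j+\rho^jG_{v^j},\qquad \mathcal C_j=\Big\{\sum_{k<j}\sigma_k\rho^k:\ \sigma_k=\pm1\Big\},$$
$$\alpha_k=\sum_{j=k+1}^{J-1}2^{j-1-k}\rho^{j-k}\le2\rho,\qquad b_k=(t,0)-3\delta\iota-\alpha_k(2,1).$$
Then $\|b_k-(t,0)\|\le t/4$. A *node* is a pair $(j,\zeta)$ with $0\le j<J$ and $\zeta\in\mathcal C_j$. Define
$$r(x)=r_0+\sum_{i=1}^m\sum_{(j,\zeta)}\rho^{2j}\,\Phi\!\left(v_i^j\,\frac{z_i-\zeta\iota}{\rho^j}\right),\tag{2}$$
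$$c(x)=\frac{3\delta}2\|x\|^2+\sum_{i=1}^m\sum_{(j,\zeta)}\rho^{2j}\,\Lambda\!\left(\frac{z_i-\zeta\iota}{\rho^j}\right)+\sum_{j<J}\rho^{2j}\,\Delta_{v^j,b_j}\!\left(\frac{x-p_j}{\rho^j}\right).\tag{3}$$
The constant $r_0$ is chosen so that $r\ge0$ for all sign vectors.

**Lemma 5.2.** *The IVF $[c-r,c+r]$ has the following properties.*

*(i) The field $|\nabla r|$ does not depend on the sign vectors.*

*(ii) The functions $c\pm r$ are $\delta$-strongly convex and $(3\delta+2A+K)$-smooth.*

*(iii) $x(t)=p_J$, and $\partial r/\partial u_i$ vanishes at $p_J$ for every $i$.*

*(iv) $\mathcal G_0\supset\dots\supset\mathcal G_{J-1}\supset B(p_J,\rho^J\sqrt n)$. Outside $\mathcal G_j$, the function $c$ agrees with a function $c_j$ determined by $v^0,\dots,v^{j-1}$.*

*Proof.* Attach to the node $(j,\zeta)$ the interval $[\zeta-3\rho^j,\zeta+3\rho^j]$. Since $3\rho<\eta$, the intervals of its two children $(j+1,\zeta\pm\rho^j)$ lie within distance $\eta\rho^j$ of $\zeta\pm\rho^j$. Intervals of nodes on different branches are thus disjoint. By (P2), at any point at most one node contributes to $\partial r/\partial u_i$. The same holds for each diagonal entry of the Hessian of the $\Lambda$-sum in (3).

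(i) By (P1), $\Phi(\sigma z)=\psi(a)+\sigma\phi(u)$ for $\sigma=\pm1$. So $\partial r/\partial a_i$ does not involve the sign vectors, and they affect only the sign of $\partial r/\partial u_i$.

(ii) The $\Lambda$-sum is $A$-smooth, and by (P1) so is $r$. The Hessian of the $j$-th $\Delta$-term vanishes outside the shell
$$B(p_j,K\rho^j\sqrt n)\setminus B(p_{j+1},\rho^j\sqrt n/K).$$
These shells are disjoint because $K\rho<1/K$. This gives the smoothness bound.

In $c\pm r$, each pair of corresponding $\Lambda$- and $\Phi$-terms is convex. On the $j$-th shell, combine the $j$-th $\Delta$-term with the $m$ pairs of level $j$ for which $\zeta\iota$ is the $i$-th block of $p_j$. By Lemma 5.1(b), the Hessian of this combination is at least $-2\delta I$. Hence $\nabla^2(c\pm r)\succeq\delta I$.

(iii) The $i$-th block of $p_J$ is $s\iota$ with $s=\sum_{k<J}v_i^k\rho^k$. We compute the $i$-th block of the gradients at $p_J$ from (P3) and Lemma 5.1(a).

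- The node of level $j$ with digits $v_i^0,\dots,v_i^{j-1}$ contributes $\rho^jv_i^j(-1,0)$ to $\nabla r$ and $\rho^jv_i^j\iota$ to $\nabla c$.
- For each $k<j$, there are $2^{j-1-k}$ nodes of level $j$ whose digits first differ from these at position $k$. Each contributes $0$ to $\nabla r$ and $\rho^jv_i^k(2,1)$ to $\nabla c$.
- Since $\|p_J-p_{j+1}\|\le2\rho^{j+1}\sqrt n$, the $j$-th $\Delta$-term contributes $\rho^jv_i^j(b_j-\iota)$ to $\nabla c$.

Thus $\partial r/\partial u_i=0$ at $p_J$, and the $i$-th block of $\nabla(c+tr)(p_J)$ is
$$\sum_{k<J}\rho^kv_i^k\big[3\delta\iota+\alpha_k(2,1)+b_k-(t,0)\big]=0 .$$

(iv) The ball $B(p_{j+1},K\rho^{j+1}\sqrt n)$ lies in $\mathcal G_j$. It contains all later gates and the supports of all later $\Delta$-terms. For $c_j$, take (3) with the later $\Delta$-terms deleted and with $\Delta_{v^j,b_j}$ replaced by $\Delta_*$. ∎

**Lemma 5.3.** *Let the sign vectors be independent and uniform. A method with $Q$ calls and $T$ tests outputs a point of $B(p_J,\rho^J\sqrt n)$ with probability at most*
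$$2^T\binom{Q+J}{J}e^{-nJ/256}.$$

*Proof.* Fix the random seed. For each string in $\{0,1\}^T$, answer the tests from that string. This gives $2^T$ deterministic procedures without tests. Whenever the method succeeds, one of them does. Fix one procedure. After padding, it produces $Q+1$ points, the last of which is its output.

Let $y^j_k$ be its $k$-th point when calls are answered from $\nabla c_j$ and $|\nabla r|$. By Lemma 5.2, this point depends only on $v^0,\dots,v^{j-1}$. The true run agrees with this run up to and including its first point in $\mathcal G_j$.

If the procedure succeeds, it enters every gate. As the gates are nested, the first entrance times satisfy $1\le k_0\le\dots\le k_{J-1}\le Q+1$, and $y^j_{k_j}\in\mathcal G_j$ for all $j$. There are $\binom{Q+J}J$ such sequences of times. For a fixed sequence, the event $y^j_{k_j}\in\mathcal G_j$ is determined by $v^0,\dots,v^j$. By (1), its conditional probability given $v^0,\dots,v^{j-1}$ is at most $e^{-n/256}$. Multiplying these bounds, and summing over sequences and strings, proves the lemma. ∎

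### 5.3. The Optimal Complexity

**Theorem 5.1** (*Lower bound*). *There is an absolute constant $C$ such that the following holds. Let $n\ge2$, $0<|t|\le1$, $\kappa\ge(2/|t|)^C$ and*
$$J=\left\lfloor\frac{\log(1/\varepsilon)}{C\log(2/|t|)}\right\rfloor\ge1 .$$
*Every $gH$-gradient method that computes $x(t)$ to accuracy $\varepsilon$ satisfies*
$$T\ \ge\ J\Big(\frac n{300}-\log_2\big(e+eQ/J\big)\Big)-1 .\tag{4}$$
*If $n\ge1200$, it also satisfies $Q+T\ge nJ/600$.*

*Proof.* The radius (2) is bounded, and replacing it by a large constant minus $r$ changes $t$ into $-t$. So we may assume $t>0$. Use (2) and (3) in dimension $n'=2\lfloor n/2\rfloor$. If $n$ is odd, add to $c$ the term $\frac\delta2x_n^2$ in the remaining coordinate.

The condition number is moderate, and $\|p_J\|\le2\sqrt{n'}$. After rescaling arguments and values, we may take $\mu=\delta$ and $R=2\sqrt{n'}$. For $C$ large, all the instances belong to the class and $\varepsilon\le(\rho/2)^J$, so that $\varepsilon R\le\rho^J\sqrt{n'}$. Lemma 5.3 and $n'\ge2n/3$ give
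$$1+T+\log_2\binom{Q+J}J\ \ge\ \frac{n'J}{256\ln2}\ \ge\ \frac{nJ}{300}.$$
The two claims follow from $\binom{Q+J}J\le(e+eQ/J)^J$ and $\binom{Q+J}J\le2^{Q+J}$. ∎

In particular, for large $n$, even $2^{n/1000}$ calls do not reduce the number of tests below order $nJ$.

**Theorem 5.2** (*Main theorem*). *Let $0<|t|\le0.9$, $\kappa\ge(2/|t|)^C$, $n\ge C\sqrt\kappa\log\kappa$ and $\varepsilon\le1/\kappa$. The least value of $Q+T$ over all $gH$-gradient methods that compute $x(t)$ to accuracy $\varepsilon$ is*
$$\Theta\!\left(\frac{n\log(1/\varepsilon)}{\log(2/|t|)}\right),$$
*with absolute implied constants. Algorithm 1 attains this order with Hukuhara tests alone.*

*Proof.* The hypotheses give $J\ge1$ and $n\ge1200$ in Theorem 5.1, which yields the lower bound. By Theorem 4.1 and $\kappa\le1/\varepsilon$, it suffices to run Algorithm 1 for $\lceil6\log(1/\varepsilon)/\log(1/q)\rceil$ iterations. Each costs $n+O(\sqrt\kappa\log\kappa)=O(n)$ operations. For $0<|t|\le0.9$, the quantities $\log(1/q)$ and $\log(2/|t|)$ agree up to absolute factors. ∎

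### 5.4. Efficient Solutions with an Unspecified Trade-off

A descent method usually does not promise a particular value of $t$. This freedom does not restore a dimension-free rate. For $0<\gamma\le1$, let
$$\mathcal E_\gamma=\{x(t):\ \gamma\le|t|\le1\}.$$

**Theorem 5.3.** *There is an absolute constant $C$ such that the following holds whenever $n$, $\kappa$ and $1/\varepsilon$ are at least $(2/\gamma)^C$. Suppose that a $gH$-gradient method outputs a point within $\varepsilon R$ of $\mathcal E_\gamma$, with probability at least $1/2$, for every $\mathbf F\in\mathcal F_n(\mu,L)$ whose efficient solutions lie in $B(0,R)$. Then*
$$Q+T\ge(\gamma/2)^C\,n\log(1/\varepsilon).$$

*Proof.* Here "moderate" refers to $\gamma$. We first make one instance hard for an interval of trade-offs.

Take (2) and (3) on $\mathbb R^{2m}$ for a value $t_0\in[\gamma,1]$. The radius is $\sum_i\Psi(a_i)$ plus a function of the $u_i$, where
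$$\Psi(a)=\sum_{(j,\zeta)}\rho^{2j}\psi\big((a-\zeta)/\rho^j\big).$$
The function $\Psi$ does not depend on the sign vectors, and $|\Psi|\le3$, $|\Psi'|\le2$, $|\Psi''|\le A$.

Put $\omega=\delta/(16A)$ and $\lambda=100A/\delta$. Choose smooth functions $\nu$ and $\theta$ on $\mathbb R$ such that:

- $\nu(y)=y-t_0$ for $|y-t_0|\le2\omega$, and $|\nu|\le4\omega$, $|\nu'|\le1$, $|\nu''|\le1/\omega$;
- $\theta$ is bounded, $\theta(y)=y$ for $|y|\le2$, and $|\theta''|\le1/8$.

Introduce new variables $y_1,\dots,y_m$ and set
$$\tilde c=c+\sum_i\Big(\frac\lambda2y_i^2-\nu(y_i)\Psi(a_i)+\frac{\Psi(a_i)^2}{2\lambda}\Big),\qquad\tilde r=r+r_1-\lambda\sum_i\theta(y_i),$$
where the constant $r_1$ makes $\tilde r\ge0$.

In $\tilde c\pm\tilde r$, the Hessian of the $i$-th added term has $aa$-entry at least $-0.28\,\delta$, $yy$-entry at least $3\lambda/8$, and mixed entry at most $2$ in absolute value. It therefore dominates $\operatorname{diag}(-\delta/2,\lambda/8)$. So $\tilde c\pm\tilde r$ are $\delta/2$-strongly convex, with a moderate smoothness constant. Their gradients at the origin have norm at most a moderate multiple of $\sqrt m$, and hence so do all efficient solutions. A call to the new IVF can be answered from one call to the old one.

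Let $|t-t_0|\le\omega$, and consider the point $x=p_J$, $y_i=t+\Psi(a_i)/\lambda$. There $|y_i-t_0|\le2\omega$. By Lemma 5.2(iii), the partial derivatives of $\tilde c+t\tilde r$ with respect to $y_i$, $a_i$ and $u_i$ are, respectively,
$$\lambda y_i-\Psi(a_i)-t\lambda,\qquad\big(t-y_i+\Psi(a_i)/\lambda\big)\Psi'(a_i),\qquad(t-t_0)\,\partial r/\partial u_i .$$
All three vanish. Thus the $x$-part of the efficient solution equals $p_J$ for every $t$ in this interval.

Now cover $\{\gamma\le|t|\le1\}$ by a moderate number $N$ of such intervals, reflecting the radius for negative $t$. Let $m=\lfloor n/(3N)\rfloor$. Add up the $N$ corresponding IVFs, placed on disjoint sets of variables and with independent sign vectors, and put a quadratic on any unused variables. The sum has a moderate condition number, and $R$ may be taken to be a moderate multiple of $\sqrt m$.

Choose $J=\lfloor\log(1/\varepsilon)/(C'\log(2/\gamma))\rfloor$, with an absolute constant $C'$ so large that $\varepsilon R\le\rho^J\sqrt{2m}$ for every summand. For $C\ge C'$ we have $J\ge1$. A successful output lies within this distance of $p_J$ in at least one summand. Applying Lemma 5.3 to each summand, conditionally on the others, gives
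$$\tfrac12\le N\,2^{T+Q+J}e^{-mJ/128}.$$
For $C$ large, this implies $Q+T\ge mJ/256\ge(\gamma/2)^Cn\log(1/\varepsilon)$. ∎

## 6. Application to Descent Methods

A dominance comparison, an Armijo test and a bisection step each amount to a bounded number of tests. Theorems 5.1 and 5.3 therefore cover any method that forms its directions from $gH$-gradients and selects its steps in these ways. This includes both algorithms of [7] when their line searches are carried out by comparisons, as well as variants with momentum or memory.

The complements of the gates are open. The proofs thus remain valid if a call also returns $c(x)$ and the germ of the field $\nabla\mathbf F$ at $x$. Consequently, $gH$-Hessians and higher partial $gH$-derivatives do not improve the order of complexity.

Reading one binary digit of a function value is also a test. By (4), for fixed $t\ne0$ and large $n$, a method that obtains one exact $gH$-gradient and $O(\log(1/\varepsilon))$ digits of values per iteration needs $\Omega(n)$ iterations.

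Some charge for digits is essential. If values could be read exactly at unit cost, the single difference $r(x+d)-r(x)$ would reveal all the signs. One takes $d_i=s\,3^{-i}/|\partial_ir(x)|$ on the nonzero entries and $s$ sufficiently small. Our bounds do not apply to that idealization, which extracts up to $n$ bits from one number. For the same reason, they do not cover exact directional $gH$-derivatives along arbitrary directions.

## 7. Conclusion and Future Directions

The $gH$-gradient, together with comparisons of widths, suffices to compute every efficient solution of a smooth, strongly convex IOP at a linear rate. For well-conditioned problems, finitely many comparisons make this rate dimension-free. Once $\kappa$ exceeds a fixed power of $2/|t|$, a factor $n$ is unavoidable for every $t\neq0$, and Algorithm 1 is optimal in the range of Theorem 5.2. The following questions remain open.

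- As $|t|\to1$, our upper and lower bounds on the number of tests differ by a factor of order $\min\{\sqrt\kappa,(1-|t|)^{-1}\}$. The limits on accelerating Bregman methods [6] may be relevant here.
- Theorems 4.2 and 5.1 leave open the range of condition numbers between $1+1/(16|t|)$ and $(2/|t|)^C$.
- The interval least squares objective of [7] is in general nonsmooth and nonconvex. Its complexity is not settled by the present results.

## Appendix. Proof of Lemma 5.1

**Step 1: a planar function.** We construct an even convex function $\Gamma\ge0$ on $\mathbb R^2$, with a moderate smoothness constant and $\Gamma(0)=\Gamma(\pm\iota)=0$, such that
$$\Gamma+\Lambda-P\pm\Phi+\tfrac\delta2\|z\|^2\quad\text{are convex.}\tag{5}$$
The four summands of $\Lambda-P$ dominate all nonlinear terms of $\Phi$ except $h(u)-h(a)$. So it suffices to ensure that
$$\nabla^2\Gamma+\delta I\succeq\pm\nabla^2\big(h(u)-h(a)\big).$$

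Let $Z=4A/\delta$. Let $d_\pm$ be the distances to the discs with centres $\pm(Z,-Z)$ and radius $\sqrt{2Z^2+2}$. Both discs contain $0$ and $\pm\iota$. Put
$$\Gamma=\frac{A^2}{2\delta}(u-a)^2+A(Z^2+2)\,(d_+^2+d_-^2).$$
The Hessian form of $h(u)-h(a)$ at a vector $(\xi_1,\xi_2)$ is
$$h''(u)(\xi_2-\xi_1)(\xi_2+\xi_1)+\big(h''(u)-h''(a)\big)\xi_1^2 .$$
If $|u-a|\le2/Z$, its absolute value is at most $\frac{A^2}\delta(\xi_2-\xi_1)^2+\delta(\xi_1^2+\xi_2^2)$, and the first term of $\Gamma$ suffices.

If $|u-a|>2/Z$, the squared distance from $z$ to one of the centres is at least $2Z^2+4$. For the corresponding disc,
$$\nabla^2d_\pm^2\succeq2\Big(1-\sqrt{\tfrac{Z^2+1}{Z^2+2}}\Big)I\succeq\frac{I}{Z^2+2}.$$
Hence $\nabla^2\Gamma\succeq AI$, which again suffices. This proves (5).

**Step 2: a convex envelope.** Let $\beta=(v_ib)_{i\le m}$. Then $\langle\beta,\hat v\rangle\ge tn/4$ and $\|\beta\|^2\le t^2n$. With $M=32(A+4)^2/t$, define
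$$U(x)=P_v(x)+2t\|x\|^2,\qquad V(x)=\frac{tn}8+\langle\beta,x-\hat v\rangle+\frac M2\|x-\hat v\|^2 .$$
Both are convex and $M$-smooth. Let $E$ be the supremum of all affine functions that lie below both. In terms of Fenchel conjugates, $E=(\max\{U^*,V^*\})^*$. The maximum is $1/M$-strongly convex, so $E$ is convex and $M$-smooth.

The tangent of $V$ at $\hat v$ lies below $U$, because
$$U(x)-\langle\beta,x\rangle\ge-\frac{\|\beta\|^2}{8t}\ge-\frac{tn}8\ge\frac{tn}8-\langle\beta,\hat v\rangle .$$
Thus $E$ lies between $V$ and this tangent, and $\nabla E(\hat v)=\beta$.

The tangent of $U$ at a point $x$ lies below $V$ if and only if
$$U(x)+\langle\nabla U(x),\hat v-x\rangle+\frac{\|\nabla U(x)-\beta\|^2}{2M}\le\frac{tn}8 .\tag{6}$$
The function $P_v$ is convex, and $P_v(\hat v)=nh(1)\le tn/32$. Hence the first two terms of (6) sum to at most $tn/32+4t\langle x,\hat v\rangle-2t\|x\|^2$. Since $\|\nabla U(x)\|\le(A+4)\|x\|$, the third term is at most $t\|x\|^2+tn/32$. The left side of (6) is therefore at most
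$$\frac{tn}{16}+t\big(4\langle x,\hat v\rangle-\|x\|^2\big).$$
So (6) holds for $x\notin G_v$, and $E=U$ outside $G_v$.

Put $H=\Gamma_*+E-P_v$. It is $K_1$-smooth for a moderate $K_1\ge1$ independent of $v$ and $b$, and
$$H=\Gamma_*+2t\|x\|^2\ \text{ outside }G_v,\qquad\nabla H(\hat v)=\beta-\hat v .\tag{7}$$
Moreover,
$$\vartheta\,\nabla^2H+\nabla^2(\Lambda_*\pm\Phi_v)\succeq-\delta I\qquad\text{for all }\vartheta\in[0,1].\tag{8}$$
Indeed, (8) holds for $\vartheta=1$ by (5) and the convexity of $E$, and for $\vartheta=0$ by (P1).

**Step 3: a cut-off that loses little convexity.** Let $y\in\mathbb R^n$ and $s>0$, and let $H_y$ be the tangent affine function of $H$ at $y$. Let $(H_{\rm in},H_{\rm out})$ be either $(H,H_y)$ or $(H_y,H)$. Take $\chi(x)=\chi_0(\|x-y\|/s)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$.

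We have $|H-H_y|\le\frac{K_1}2\|x-y\|^2$ and $\|\nabla(H-H_y)\|\le K_1\|x-y\|$. So the Hessian of $\chi H_{\rm in}+(1-\chi)H_{\rm out}$ equals $\vartheta(x)\nabla^2H$, with $\vartheta(x)\in[0,1]$, plus an error supported in $2s\le\|x-y\|\le3s$. The error has norm at most $K_2/2$, where $K_2=CK_1$.

Let $W(x)=W_0(\|x-y\|)$, where $W_0$ vanishes for large arguments and
$$W_0'(\varrho)=\begin{cases}0,&0\le\varrho\le s,\\ K_2(\varrho-s),&s\le\varrho\le3s,\\ \max\{0,\ 2K_2s-\delta(\varrho-3s)\},&\varrho\ge3s.\end{cases}$$
The eigenvalues of $\nabla^2W$ are $W_0''$ and $W_0'/\varrho$. They lie in $[-\delta,K_2]$, and they are at least $K_2/2$ for $2s<\varrho<3s$. Therefore
$$\tilde H=\chi H_{\rm in}+(1-\chi)H_{\rm out}+W$$
is $CK_1$-smooth and satisfies
$$\nabla^2\tilde H\succeq\vartheta(x)\nabla^2H-\delta I.\tag{9}$$
It equals $H_{\rm in}$ plus a constant on $B(y,s)$. It equals $H_{\rm out}$ outside $B(y,K_3s)$, where $K_3=3+2K_2/\delta$.

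**Step 4: conclusion.** Apply Step 3 twice.

- Let $\tilde H_1$ correspond to $y=0$, $s=4\sqrt n$ and $H_{\rm in}=H$. By (7), $H_{\rm out}=0$.
- Let $\tilde H_2$ correspond to $y=\hat v$, $s=\sqrt n/(2K_3)$ and $H_{\rm out}=H$.

Set $\Delta_{v,b}=\tilde H_1+\tilde H_2-H$. This function equals $\tilde H_2$ plus a constant on $B(0,4\sqrt n)$, and it equals $\tilde H_1$ outside $B(\hat v,\sqrt n/2)$. With $K=\max\{4K_3,CK_1\}$, it is $K$-smooth, and (a) follows from (7). Inequalities (8) and (9) give (b). Outside $G_v$,
$$\Delta_{v,b}=\chi\cdot\big(\Gamma_*+2t\|x\|^2\big)+W=:\Delta_*,$$
where $\chi$ and $W$ are those of the first application. They do not depend on $v$ or $b$, which proves (c). ∎
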